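# On the Number of Communication Rounds Needed for Distributed Learning with Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $P$ learners that each hold $n$ i.i.d. examples, compute without limit, and communicate $R$ times. For convex Lipschitz losses in high dimension, we prove that the minimax excess risk is of order $1/\sqrt{Pn}+1/(R\sqrt n)$, with no logarithmic gap. Hence $\Theta(\sqrt P)$ rounds are necessary and sufficient to learn as well as with pooled data. For smooth convex losses we also determine this number of rounds for all $P$ and $n$. It is $\Theta((P/n)^{1/4}+\log\log n)$ when $P\ge n\ge 3$. For nonconvex objectives we prove a lower bound that is tight when learners are many and local data sets are small. The lower bounds restrict only the length of the messages, which may be as large as $2^{\sqrt d}$ bits in dimension $d$.

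## 1 Introduction

Communication is a main cost of training a model on many processors, and the usual remedy is to do more work between synchronizations. Zhou and Cong (2018) analyzed K-AVG, also called local SGD, in which the learners average their parameters after every $K$ stochastic gradient steps. They argued that the best $K$ is often large, so that communication can be infrequent. This raises a question about all algorithms: if local work were free, how many synchronizations would still be needed?

Upper bounds have improved steadily. For smooth convex losses, mini-batch SGD reaches the accuracy of pooled data in $O((Pn)^{1/2})$ rounds (Dekel et al., 2012), and its accelerated version needs $O((Pn)^{1/4})$ (Cotter et al., 2011). Shamir and Srebro (2014) compared such guarantees and asked how far they can be improved. Distributed variance reduction lowers the count to $1+(P/n)^{1/4}$, up to logarithms (Lee et al., 2017; see also Wang et al., 2017). For nonconvex objectives, Wang and Joshi (2018) sharpened the analysis of K-AVG. Murata and Suzuki (2021) and Patel et al. (2022) combined local steps with variance reduction.

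The known multi-round lower bounds for these problems are of two kinds.

- The first kind limits the number of oracle calls per round (Woodworth et al., 2018, 2021; Novoselov et al., 2026). These bounds give no obstruction to fast communication when local work is unlimited.
- The second kind confines the iterates to spans of local derivatives, or to coordinates already discovered. Arjevani and Shamir (2015) proved such bounds for adversarially chosen local functions, and Lee et al. (2017) for randomly partitioned smooth, strongly convex sums. A restriction of this kind remains in recent work (Wang, 2026).

Neither kind excludes a learner that examines its whole data set and sends a cleverly encoded summary.

We prove lower bounds for i.i.d. data and arbitrary protocols, and match them with a one-pass $K$-step algorithm. To our knowledge, this is the first tight characterization of the round complexity of distributed convex learning that does not restrict local computation. For Lipschitz losses it says that $R$ rounds can exploit the data of about $R^2$ learners, and no more.

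The lower bounds hide a minimizer at the end of a path in a large tree. Each step of the path is secret-shared (Shamir, 1979) among $O(n)$ possible examples, so no learner knows it. Different learners hold many of the same examples, which defeats the usual two-party arguments. We handle this by adapting the many-instance induction of Viola and Wigderson (2009) to simultaneous messages. We use the box inequality familiar from Babai et al. (1992), and count views as in Babai et al. (2003). The objectives build on the chains of Nesterov (2004) and Carmon et al. (2020), and on the gating of Arjevani et al. (2023).

The upper bound uses known ingredients: the accelerated variance reduction of Song et al. (2020), the rotating learner of Lee et al. (2017), Moreau smoothing, and the stability argument of Hardt et al. (2016).

Section 2 gives the model, and Section 3 states the algorithm and the theorems. Section 4 concludes, and Section 5 contains the proofs.

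## 2 Preliminaries and notations

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines. A function is $H$-smooth if its gradient is $H$-Lipschitz. The main parameters are:

- $P$, the number of learners;
- $n$, the number of examples per learner;
- $R\ge1$, the number of communication rounds;
- $B$, the number of bits in a message;
- $d$, the dimension.

The loss $f(w;\xi)$ is known, and the distribution of $\xi$ is unknown. All $Pn$ examples are independent draws from this distribution. The risk is $F(w)=\mathbb E f(w;\xi)$.

In each round of a *protocol*, all learners simultaneously broadcast $B$ bits each. A message is any function of the sender's examples, all earlier messages and shared randomness. The output $\hat w$ is any function of the messages and the randomness. This model includes parameter servers, global reduction and gossip.

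Our convex results concern $F^*=\min_{\mathcal X}F$ with $\mathcal X=\{w:\|w\|\le D\}$, and outputs $\hat w\in\mathcal X$.

**Assumption 1.** Every $f(\cdot;\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$.

Under this assumption the best error with pooled data is of order $GD/\sqrt{Pn}$.

**Assumption 2.** Every $f(\cdot;\xi)$ is $H$-smooth, where $G/D\le H\le\infty$.

The value $H=\infty$ means that no smoothness is assumed. Under Assumptions 1 and 2, the minimax excess risk is

$$\mathcal E=\sup_{f}\ \inf_{\text{protocols}}\ \sup_{\text{distributions}}\ \mathbb E\,[F(\hat w)-F^*].$$

For nonconvex objectives we minimize over $\mathbb R^d$ and use the following assumption instead.

**Assumption 3.** The risk is $L$-smooth and $F(0)-\inf F\le\Delta$. Stochastic gradients are unbiased with variance at most $\sigma^2$. Every $f(\cdot;\xi)$ is $H$-smooth, where $0<H\le\infty$.

With $H=\infty$, these are the conditions of Zhou and Cong (2018).

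## 3 Main results

The upper bound is attained by the following algorithm, which uses each example in only one step. Its parameters are set in Section 5.4. For nonsmooth losses it is run on their Moreau envelopes.

> **Algorithm 1: accelerated $K$-step method with $K=n$**
>
> Learner 1 runs projected SGD on its examples and broadcasts the averaged iterate $\tilde w_0$. Set $z=0$.
>
> For $r=1,\dots,S$:
>
> 1. In one round, form the mean $\bar g$ of $\nabla f(\tilde w_{r-1};\xi)$ over $b$ unused examples held by the last $\lfloor P/2\rfloor$ learners.
> 2. Set $A_r=A_{r-1}+a_r$ and $y(z)=(A_{r-1}\tilde w_{r-1}+a_rz)/A_r$.
> 3. For each of its $n$ examples $\xi$, learner $r+1$ updates
> $$z\leftarrow\Pi_{\mathcal X}\Big(z-\frac{a_r}{n}\big[\nabla f(y(z);\xi)-\nabla f(\tilde w_{r-1};\xi)+\bar g\big]\Big).$$
> 4. It broadcasts $z$ and the mean $\tilde w_r$ of the $n$ updated points $y(z)$.
>
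> Output $\tilde w_S$.

### 3.1 The minimax rate for convex losses

Define

$$\kappa=\max\Big\{1,\frac{G\sqrt n}{HD}\Big\},\qquad \varepsilon_k=\frac{GD}{\sqrt{Pn}}+\min\Big\{\frac{GD}{R\sqrt n},\ \frac{HD^2}{nR^2}\,\kappa^{2^{-k}}\Big\}.$$

**Theorem 3.1** (Convex losses, arbitrary protocols). *Let Assumptions 1 and 2 hold.*

*(a) If $d\ge Cn^2R^6P^R\log(2nPB)$, then $\mathcal E\ge c\,\varepsilon_R$.*

*(b) If $B\ge Cd\log(2dPn)$, then $\mathcal E\le C\,\varepsilon_{\lfloor R/7\rfloor}$.*

Sections 5.3 and 5.4 give the proof. Both parts apply when $d$ is large enough and

$$Cd\log(2dPn)\le B\le2^{\sqrt d}.\tag{3.1}$$

For Lipschitz losses, the theorem gives, for all $P,n,R$,

$$\mathcal E\asymp\frac{GD}{\sqrt{n\min\{P,R^2\}}}.$$

In particular, a constant number of rounds improves on a single learner by at most a constant factor.

For smooth losses, $\kappa\le\sqrt n$. The two bounds therefore agree up to constants once $R\ge C\log\log(4n)$. Before that, they agree after changing the number of rounds by a constant factor.

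### 3.2 How many rounds match pooled data

Fix a sufficiently large absolute constant $C_1$. Let $R^*$ be the least $R$ for which $\mathcal E\le C_1GD/\sqrt{Pn}$.

**Corollary 3.1.** *Let (3.1) hold, with $d$ large enough in terms of $P$ and $n$. If $H=\infty$, then $R^*\asymp\sqrt P$. If $H=G/D$, then*

$$R^*\asymp\Big(\frac Pn\Big)^{1/4}+\log\Big(2+\frac{\log n}{\log(2+n/P)}\Big).$$

Section 5.5 gives the proof. For smooth losses, a constant number of rounds is enough when $P\le n^{0.99}$. At $P=n$ the number is of order $\log\log n$.

### 3.3 Polynomial dimension costs only logarithmic factors

The dimension in Theorem 3.1(a) is exponential in $R$. We need this only to avoid logarithmic losses.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and put $\lambda=\lceil\log_2 4P\rceil$. If $d\ge C(nR\lambda)^7\log(2B)$, then*

$$\mathcal E\ge c\min\Big\{\frac{GD}{\lambda R\sqrt{n+\lambda}},\ \frac{HD^2}{\lambda^2R^2(n+\lambda)}\Big\}.$$

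Section 5.6 gives the proof.

### 3.4 When a long delay helps for nonconvex objectives

**Theorem 3.3** (Nonconvex objective, arbitrary protocols). *Put $L_n=\min\{L,H/\sqrt n\}$.*

*(a) Let $d$ be as in Theorem 3.1(a). There is a loss such that every protocol, on some distribution satisfying Assumption 3, has*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge c\min\Big\{\frac{L_n\Delta}{R},\ \frac{\sigma^2}{n+R}\Big\}.$$

*(b) Under Assumption 3, if $2\le R\le P$, a method whose messages consist of $O(1)$ real vectors achieves*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\Big(\frac{L_n\Delta}{R}+\frac{\sigma^2R}{Pn}\Big).$$

Section 5.7 gives the proof. Part (b) is a simple form of known results (Murata and Suzuki, 2021; Patel et al., 2022), included for comparison.

The bounds match when $\sigma^2R/(Pn)\le L_n\Delta/R\le\sigma^2/(n+R)$. In this range, if only the risk is smooth, no amount of local work improves on $K=1$ with large mini-batches by more than a constant. If each loss is as smooth as the risk, local work reduces the number of rounds by a factor of order exactly $\sqrt n$.

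## 4 Conclusion

We determined, up to constants, how many rounds distributed convex learning needs in high dimension. One pass over the data, with a few vectors per message, is as good as unlimited local work with far longer messages.

Two questions remain. The nonconvex bound does not match the upper bound when each learner has many examples. Also, our hard examples have very long descriptions, so the lower bounds do not cover special classes such as linear prediction.

## 5 Proofs

### 5.1 A pointer-chasing lemma

Let $\mathcal C$ be a finite abelian group, and let $T=R+1$. Consider the tree whose nodes of depth $t\le T$ are the elements of $\mathcal C^t$. Each internal node $u$ carries an independent uniform *pointer* $p_u\in\mathcal C$. The *path* is $v_0=\emptyset$, $v_t=(v_{t-1},p_{v_{t-1}})$.

A *game* has $R$ rounds. In each round, $s$ speakers simultaneously send $B$ bits each. A message is a function of the earlier messages and all pointers, with one restriction. For each round $r$ and each speaker, there is a fixed subgroup of size at least $q$. The message function is unchanged when elements of this subgroup are added to the pointers at depth $r-1$.

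At the end, a list of at most $\ell$ leaves is computed from the messages. The game is won if the list contains $v_T$.

**Lemma 5.1.** *If $\log q\ge\log\ell+6(R+1)+2Rs^R\log(3sB)$, every game is won with probability at most $1/2$.*

*Proof.* Put

$$\eta=\frac1{2R+2},\qquad Q_0=1,\qquad k_r=3sBQ_{r-1},\qquad Q_r=k_r^s.$$

Then $\log Q_R\le Rs^R\log(3sB)$, so $q\ge\ell Q_R^2e^{3/\eta}$. We will twice use the following union bound. If $N$ independent events each have probability at most $e^{-3/\eta}$, then at least $\eta N$ of them occur with probability at most $2^Ne^{-3N}<e^{-2N}$.

Consider $N$ independent trees of depth $r+1$, and $N$ games of $r$ rounds that use the same subgroups. Game $a$ has its own messages and seeks the end of the path in tree $a$. Its speakers may read all $N$ trees, with the invariance required in every tree. Let $W$ be the number of games won. We claim that, for every $N\ge1$ and $0\le r\le R$,

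$$\Pr\big(W\ge(r+1)\eta N\big)<e^{-N/Q_r}.\tag{5.1}$$

For $r=0$ the lists are constant. The wins are independent, each with probability at most $\ell/q$, so (5.1) holds.

Suppose (5.1) holds for $r-1$ and fails for $r$. Write $k=k_r$ and $Q=Q_r$. The input consists of the root pointers $p\in\mathcal C^N$ and the collection $X$ of subtrees below the roots. Let $E$ be the event in (5.1), and let $\mathcal N_i$ be the first-round subgroup of speaker $i$.

Draw independent uniform $h_{i,l}\in\mathcal N_i^N$ for $i\le s$ and $l\le k$. Set

$$p^\omega=p+\sum_{i=1}^s h_{i,\omega_i},\qquad\omega\in[k]^s.$$

Each $(p^\omega,X)$ has the law of $(p,X)$. Start with one copy of each $h_i$, and replace it by $k$ independent copies, one index $i$ at a time. At each replacement, condition on all other variables and apply Jensen's inequality. This gives

$$\Pr\big((p^\omega,X)\in E\text{ for all }\omega\big)\ge\Pr(E)^Q\ge e^{-N}.$$

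Call tree $a$ *degenerate* if $p_a^\omega=p_a^{\omega'}$ for some $\omega\ne\omega'$. These events are independent over $a$, and each has probability at most $Q^2/q$. Since $e^{-N}-e^{-2N}\ge e^{-2N}$, we can fix $p$ and $h$ so that:

- fewer than $\eta N$ trees are degenerate;
- with probability at least $e^{-2N}$ over $X$, all $(p^\omega,X)$ lie in $E$.

The first message of speaker $i$ on $(p^\omega,X)$ does not depend on $\omega_i$. So the first messages of all games, for all $\omega$, are described by $NsBQ/k$ bits. For some value of these bits, the probability that they take this value and all $(p^\omega,X)$ lie in $E$ is at least

$$e^{-2N}2^{-NsBQ/k}\ge e^{-3NsBQ/k}=e^{-NQ/Q_{r-1}}.\tag{5.2}$$

We now build $NQ$ games of $r-1$ rounds. For nondegenerate $a$ and each $\omega$, take the subtree of tree $a$ below $p_a^\omega$. Its game is the remainder of game $a$, with the root pointers $p^\omega$ and the fixed first messages hard-wired. For degenerate $a$, take any $Q$ distinct subtrees of tree $a$ and output empty lists.

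The chosen subtrees are distinct, hence independent, and the invariance is inherited. On the event in (5.2), at least $(r+1)\eta NQ-\eta NQ=r\eta NQ$ of the new games are won. Fixing the unused subtrees by averaging contradicts (5.1) for $r-1$. This proves the claim.

Finally, suppose a single game is won with probability above $1/2$. Playing it on $N$ independent trees gives $\Pr(W\ge N/2)\to1$ as $N\to\infty$. This contradicts (5.1) for $r=R$. ∎

### 5.2 The hard distribution and its embedding

Let $m>n$, and let $q\ge m$ be a power of two. Identify $[m]$ with $m$ points of $\mathbb F_q$. Take $\mathcal C$ to be the polynomials over $\mathbb F_q$ of degree at most $n$. Given the pointers, the data distribution is uniform on the $m$ examples

$$\xi_j=\big(j,\ (p_u(j))_u\big),\qquad j\in[m].$$

Condition on the indices drawn and on the shared randomness. Both are independent of the pointers. A learner has at most $n$ indices, and the polynomials vanishing at these indices form a subgroup of size at least $q$. Thus every protocol is a game with $s=P$.

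Choose the least $q$ that also satisfies Lemma 5.1. Then

$$\text{any list of at most $\ell$ leaves computed from $\hat w$ misses $v_T$ with probability at least }\tfrac12.\tag{5.3}$$

Below we bound the error on average over the pointers. This gives the same bound for some fixed distribution.

**Nearly orthogonal vectors.** For $\mu\in(0,1)$ and $N\ge2$, there are $N$ unit vectors in dimension $d_0\le C\mu^{-3}\log N$ with pairwise inner products in $[0,\mu]$. To obtain them, draw words of length $\lceil4\mu^{-2}\log N\rceil$ over an alphabet of size $\lceil2/\mu\rceil$, and normalize their one-hot encodings. By Hoeffding's inequality, each pair fails with probability at most $N^{-2}$.

Assign such vectors $e_v$ to the nodes, and $e_{u,\alpha}$ to the pairs of a node $u$ and a value $\alpha\in\mathbb F_q$. For $v=(u,p)$, define the unit vector

$$c_v=m^{-1/2}\big(e_{u,p(1)},\dots,e_{u,p(m)}\big)\in\mathbb R^{md_0}.$$

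Distinct polynomials agree at no more than $n$ points. So, for $v\ne v'$,

$$0\le\langle c_v,c_{v'}\rangle\le\begin{cases}n/m+\mu&\text{if $v,v'$ have the same parent},\\ \mu&\text{otherwise}.\end{cases}\tag{5.4}$$

Suppose $\ell$ unit vectors have pairwise inner products at most $\nu<\vartheta^2$. Suppose each has inner product at least $\vartheta>0$ with one vector of norm at most one. Summing them gives $\ell\vartheta\le\sqrt{\ell+\ell^2\nu}$, and hence

$$\ell\le1/(\vartheta^2-\nu).\tag{5.5}$$

In Sections 5.3 and 5.7 we have $m\le Cn$, $\mu\ge c/T$ and $\ell\le CT$. The dimension used is at most

$$CmTd_0\le Cn^2T^5\log q\le Cn^2R^6P^R\log(2nPB).$$

The loss ignores any extra coordinates. We write $x_t=(x_{t,1},\dots,x_{t,m})$ for a block in $\mathbb R^{md_0}$.

### 5.3 Proof of Theorem 3.1(a)

By rescaling, take $D=1$. The bound $\mathcal E\ge cG/\sqrt{Pn}$ is the classical two-point bound. It holds for any estimator from $Pn$ examples of the loss $G\xi w_1$, where $\xi\in\{\pm1\}$ has mean $\pm c/\sqrt{Pn}$.

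We give two further constructions. Both use $m=4n$ and $\mu=1/(32T)$, so the inner products in (5.4) are at most $1/2$.

**First construction.** Let $w=(x_t,z_t)_{t=1}^T$ with $z_t\in\mathbb R^{d_0}$. Put $a=1/\sqrt{2T}$ and $\tau=\mu a$. For a node $v$ of depth $t\ge1$ let $y_v=\langle e_v,z_t\rangle$, and let $y_\emptyset=a$.

Define a polyhedron $\mathcal K_j$ by the following constraints, for every $t\in[T]$, every $u$ of depth $t-1$ and every child $v$ of $u$:

$$\langle e_{u,p_u(j)},x_{t,j}\rangle\ge(y_u-\tau)/\sqrt m,\tag{5.6}$$

$$y_v\ge2\langle c_v,x_t\rangle-y_u-2\tau.\tag{5.7}$$

This polyhedron depends only on $\xi_j$. Set

$$f(w;\xi_j)=h(\operatorname{dist}(w,\mathcal K_j)),$$

where $h(r)=Hr^2/2$ for $r\le G/H$ and $h(r)=Gr-G^2/(2H)$ otherwise. For $H=\infty$ take $h(r)=Gr$. The loss is the Moreau envelope of $G\operatorname{dist}(\cdot,\mathcal K_j)$, so it satisfies Assumptions 1 and 2.

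The point with $x_t=ac_{v_t}$ and $z_t=ae_{v_t}$ has norm one. We check that it lies in every $\mathcal K_j$. At this point the left sides of both constraints are nonnegative.

- If $u$ is off the path, then $0\le y_u\le\tau$ and $\langle c_v,x_t\rangle\le\tau$. Both right sides are nonpositive.
- If $u$ is on the path, the left side of (5.6) is $a/\sqrt m$, so (5.6) holds. For $v$ on the path, (5.7) reads $a\ge a-2\tau$. For any other child, $2\langle c_v,x_t\rangle\le a=y_u$.

Hence $F^*=0$.

Now take any $w\in\mathcal X$. Let $\delta_j=\operatorname{dist}(w,\mathcal K_j)$, and let $\bar\delta$ be the mean of the $\delta_j$. Sum the violations of (5.6) along the path. The sum is an affine function that is nonpositive on $\mathcal K_j$ and has gradient norm at most $\sqrt{2T}$. It is therefore at most $\sqrt{2T}\,\delta_j$. Summing over $j$ and dividing by $\sqrt m$ gives

$$\sum_{t=1}^T\big(y_{v_{t-1}}-\tau-\langle c_{v_t},x_t\rangle\big)\le\sqrt{2Tm}\,\bar\delta.$$

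The same argument applies to (5.7), where the gradient has norm at most $2$ in each of the $2T$ blocks:

$$\sum_{t=1}^T\big(2\langle c_{v_t},x_t\rangle-y_{v_{t-1}}-y_{v_t}-2\tau\big)\le\sqrt{8T}\,\bar\delta.$$

Add twice the first inequality to the second. The sum telescopes to

$$a-y_{v_T}-4T\tau\le6\sqrt{Tm}\,\bar\delta.$$

Since $4T\tau=a/8$, the condition $y_{v_T}\le a/2$ forces $\bar\delta\ge1/(24T\sqrt m)$.

By (5.5), at most $11T$ leaves have $y_v>a/2$. So by (5.3), the output satisfies $y_{v_T}\le a/2$ with probability at least $1/2$. Finally, $F(w)\ge h(\bar\delta)$ by convexity, and $h(r)\ge\frac12\min\{Gr,Hr^2\}$. Thus

$$\mathcal E\ge c\min\Big\{\frac{G}{R\sqrt n},\ \frac{H}{nR^2}\Big\}.\tag{5.8}$$

**Second construction.** Put $\theta=\kappa^{2^{-R}}$. If $\theta<24$, then (5.8) completes the proof. Otherwise $\kappa=G\sqrt n/H\le\sqrt n$, and we show that $\mathcal E\ge cH\theta/n$.

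Let $w=(x_t)_{t=1}^T$, and define

$$a_t=2^{t-T-1},\qquad\rho_t=\frac{\theta^{2^{T-t}}}{24},\qquad g_t=\frac{a_t\rho_t}{\sqrt m},\qquad\lambda_t=\frac{12\rho_t}{\sqrt m}.$$

Then $1\le\rho_t\le\kappa/24$ and $\lambda_t\le1$. Since $\rho_t=24\rho_{t+1}^2$,

$$g_{t+1}\lambda_{t+1}=g_t/\sqrt m.\tag{5.9}$$

For $u$ of depth $t-1$, define the linear function

$$\Lambda_{u,j}(w)=\lambda_t\langle c_u,x_{t-1}\rangle-\langle e_{u,p_u(j)},x_{t,j}\rangle,$$

omitting the first term when $t=1$. Let

$$\phi_{t,j}(w)=\min_{w'}\Big[g_t\max_{u\text{ of depth }t-1}\Lambda_{u,j}(w')+\tfrac12\|w-w'\|^2\Big].$$

With $h_1$ denoting the function $h$ for $G=H=1$, set

$$f(w;\xi_j)=\frac H2\Big[\sum_{t=1}^T\phi_{t,j}(w)+\frac{\rho_T}{m}h_1(\|x_T\|)\Big].$$

Each term in the bracket is convex and $1$-smooth, and each block enters at most two terms. The Lipschitz constant of the bracket is at most $\sqrt2\sum_tg_t+\rho_T/m\le\kappa/\sqrt n=G/H$. So Assumptions 1 and 2 hold.

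Let $w^*=(a_tc_{v_t})_t\in\mathcal X$. We claim that

$$\nabla\phi_{t,j}(w^*)=g_t\nabla\Lambda_{v_{t-1},j}.$$

It suffices that $v_{t-1}$ attain the maximum at $w'=w^*-g_t\nabla\Lambda_{v_{t-1},j}$, because $w'$ is then the minimizer in the definition of $\phi_{t,j}(w^*)$. This is trivial for $t=1$. For $t\ge2$,

$$\Lambda_{v_{t-1},j}(w')\ge\lambda_ta_{t-1}-a_t/\sqrt m-2g_t\ge\lambda_ta_{t-1}/2,$$

since $\lambda_ta_{t-1}=6g_t$ and $a_t/\sqrt m\le g_t$. For any other $u$, the gradients of $\Lambda_{u,j}$ and $\Lambda_{v_{t-1},j}$ have nonnegative inner product. Hence $\Lambda_{u,j}(w')\le\Lambda_{u,j}(w^*)\le\lambda_ta_{t-1}/2$. This proves the claim.

Average over $j$. For $t<T$, block $t$ of $\frac2H\nabla F(w^*)$ is $(g_{t+1}\lambda_{t+1}-g_t/\sqrt m)c_{v_t}$, which is zero by (5.9). Block $T$ is $(\rho_Ta_T/m-g_T/\sqrt m)c_{v_T}$, which is also zero. So $\nabla F(w^*)=0$. The last term of the loss is quadratic on $\mathcal X$ and the others are convex. Therefore

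$$F(w)-F^*\ge\frac{H\rho_T}{4m}\,\big\|x_T-\tfrac12c_{v_T}\big\|^2\qquad(w\in\mathcal X).$$

Distinct vectors $c_v$ are at distance at least one. So at most one leaf has $\|x_T-c_v/2\|<1/4$. Now (5.3) gives $\mathcal E\ge cH\theta/n$. ∎

### 5.4 Proof of Theorem 3.1(b)

We first allow real-valued messages. Projected SGD with averaging has expected excess risk at most $GD/\sqrt N$ on $N$ examples (Nemirovski et al., 2009). If $R<7$, run it on one learner. If $R\ge P$, pass it through all the learners. In both cases the claimed bound follows.

Now let $7\le R<P$, and suppose first that $H<\infty$. Put $s=\lfloor R/7\rfloor$ and

$$S=3s,\qquad b=\Big\lfloor\frac{\lfloor P/2\rfloor n}{S}\Big\rfloor,\qquad\bar a=\frac DG\sqrt{\frac bS},$$

$$A_0=\frac{D\sqrt n}{G},\qquad a_r=\min\Big\{\sqrt{\frac{nA_{r-1}}{2H}},\ \bar a\Big\}.$$

Algorithm 1 uses $1+2S\le R$ rounds. Since $S+1\le P/2$, the learners that take local steps are distinct from those that supply $\bar g$. Also $bS\ge cPn$.

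**One epoch.** Condition on the past. Write $A=A_{r-1}$, $a=a_r$, $A'=A_r$ and $\tilde w=\tilde w_{r-1}$. Let $z_0,\dots,z_n$ be the local iterates, let $y_k=y(z_k)$, and let $w^*$ minimize $F$ on $\mathcal X$.

The search direction is $g_k=\nabla F(y_k)+\zeta_k+\beta$. Here $\beta=\bar g-\nabla F(\tilde w)$, and $\zeta_k$ has mean zero given $\beta$ and $z_k$. Co-coercivity of each loss gives

$$\mathbb E\|\zeta_k\|^2\le2H\,\mathbb EV_k,\qquad V_k=F(\tilde w)-F(y_k)-\langle\nabla F(y_k),\tilde w-y_k\rangle.$$

Smoothness and $Ha^2\le nA/2$ give

$$A'F(y_{k+1})\le A'F(y_k)+a\langle\nabla F(y_k),z_{k+1}-z_k\rangle+\tfrac n4\|z_{k+1}-z_k\|^2.$$

Convexity and the identity $a(w^*-z_k)=A(\tilde w-y_k)+a(w^*-y_k)$ give

$$A'F(y_k)+a\langle\nabla F(y_k),w^*-z_k\rangle\le A(F(\tilde w)-V_k)+aF^*.$$

The projection step gives

$$a\langle g_k,z_{k+1}-w^*\rangle\le\tfrac n2\big(\|z_k-w^*\|^2-\|z_{k+1}-w^*\|^2-\|z_{k+1}-z_k\|^2\big).$$

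Combining the three inequalities,

$$\begin{aligned}A'(F(y_{k+1})-F^*)\le{}&A(F(\tilde w)-F^*)+\tfrac n2\big(\|z_k-w^*\|^2-\|z_{k+1}-w^*\|^2\big)\\&-AV_k-\tfrac n4\|z_{k+1}-z_k\|^2-a\langle\zeta_k+\beta,z_{k+1}-w^*\rangle.\end{aligned}$$

Since $\mathbb E\langle\zeta_k,z_k-w^*\rangle=0$, Young's inequality yields

$$\mathbb E\big[-a\langle\zeta_k,z_{k+1}-w^*\rangle-\tfrac n4\|z_{k+1}-z_k\|^2\big]\le\frac{a^2}{n}\mathbb E\|\zeta_k\|^2\le A\,\mathbb EV_k.$$

For the term with $\beta$, let $z_k'$ be the iterates obtained from the same examples with $\bar g$ replaced by $\nabla F(\tilde w)$. They are independent of $\beta$. The function $z\mapsto\frac{A'}nf(y(z);\xi)$ is convex and $\frac12$-smooth, so each update is nonexpansive in $z$. Hence $\|z_k-z_k'\|\le a\|\beta\|$ for all $k\le n$, and

$$\mathbb E[-a\langle\beta,z_{k+1}-w^*\rangle]\le a^2\,\mathbb E\|\beta\|^2\le a^2G^2/b.$$

Let $\Psi_r=A_r(F(\tilde w_r)-F^*)+\frac12\|z-w^*\|^2$, with $z$ taken at the end of epoch $r$. Averaging over $k$ gives

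$$\mathbb E\Psi_r\le\mathbb E\Psi_{r-1}+a_r^2G^2/b.\tag{5.10}$$

Since $\mathbb E\Psi_0\le\frac32D^2$ and $a_r\le\bar a$, the excess risk is at most $\frac52D^2/A_S$.

**Growth of the weights.** If $a_r=\bar a$ for some $r\le2s$, the same holds for all later $r$. Then $A_S\ge s\bar a\ge cD\sqrt{Pn}/G$.

Otherwise, $\alpha_r=2HA_r/n$ satisfies $\alpha_r=\alpha_{r-1}+\sqrt{\alpha_{r-1}}$ for $r\le2s$, with $\alpha_0\ge1/\kappa$. Hence $\alpha_s\ge\nu:=\kappa^{-2^{-s}}$. For $x\ge1$ we have $\nu x^2+\sqrt\nu\,x\ge\nu(x+1/3)^2$, so induction gives $\alpha_{2s}\ge\nu s^2/9$.

In both cases the excess risk is at most

$$C\Big(\frac{GD}{\sqrt{Pn}}+\frac{HD^2}{nR^2}\kappa^{2^{-s}}\Big).\tag{5.11}$$

**Smoothing.** For any $H\le\infty$, we may replace each loss by its Moreau envelope with smoothness $H'=GR\sqrt n/D$. The envelope is convex, $G$-Lipschitz, and within $G^2/(2H')$ of the loss. Its value of $\kappa$ is one. So (5.11) gives excess risk at most $C(GD/\sqrt{Pn}+GD/(R\sqrt n))$. We use the better of the two methods.

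**Finite messages.** Let $\delta=(Pn)^{-2}$. Round coordinates toward zero, using a grid of width $\delta D/\sqrt d$ for points and $\delta G/(P\sqrt d)$ for each learner's contribution to $\bar g$. Points stay in $\mathcal X$, and a message takes $Cd\log(2dPn)$ bits.

The right side of (5.10) grows by at most $C\delta(A_rGD+D^2+a_r^2G^2)$. Since $S\le P$ and $\sum_ra_r^2G^2\le bD^2$, the final bound grows by at most $CD^2/A_S+CGD/(Pn)$. In the runs of plain SGD, rounding the iterate and the running average at most $P$ times likewise changes only the constant. ∎

### 5.5 Proof of Corollary 3.1

Section 5.4 shows that $R^*\le P$. For large $d$, Theorem 3.1 applies to every $R\le P$. The case $H=\infty$ follows at once.

Let $H=G/D$, so $\kappa=\sqrt n$. Up to constants, the target accuracy requires

$$R\gtrsim\sqrt P\qquad\text{or}\qquad n^{2^{-k}}\lesssim R^4n/P,$$

with $k=R$. The same condition with $k=\lfloor R/7\rfloor$ is sufficient.

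Put $Z=\log n/\log(2+n/P)$. The second alternative holds if $2^k\ge Z$ and $R^4\ge P/n$, which gives the upper bound.

Conversely, with $k=R$ the second alternative implies $R\gtrsim(P/n)^{1/4}$. Taking logarithms, it also implies $2^{-R}Z\le CR$, so $R\gtrsim\log(2+Z)$. The first alternative implies these two bounds as well, because $Z\le2$ when $P\le\sqrt n$ and $Z\le C\log P$ otherwise. ∎

### 5.6 Proof of Theorem 3.2

Take $D=1$. Use $M=\lceil2n/\lambda\rceil$ independent trees of depth $T=R\lambda+1$, with pointers in $\mathbb Z_q$. The distribution is uniform on $M\lambda$ examples. Example $(i,j)$ lists the pointers of tree $i$ at depths congruent to $j$ modulo $\lambda$.

Put $a=1/\sqrt{MT}$ and $\mu=1/(8MT)$. Give each tree its own blocks $z_1,\dots,z_T$, and define $y_v$ as in the first construction. The loss of example $(i,j)$ is $h(\operatorname{dist}(w,\mathcal K_{i,j}))$, where $\mathcal K_{i,j}$ imposes

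$$y_{(u,p_u)}\ge y_u-\mu a$$

for each listed pointer. The point with $z_t=ae_{v_t}$ in every tree has norm one and zero loss.

Fix $i$. Let $\bar\delta_i$ be the mean over $j$ of the distances to $\mathcal K_{i,j}$. Each of these polyhedra has at most $R+1$ constraints on the path, and they involve disjoint blocks. Summing them, and then summing over $j$, gives

$$a-y_{v_T}-T\mu a\le2\lambda\sqrt R\,\bar\delta_i.$$

So $y_{v_T}\le a/2$ forces $\bar\delta_i\ge c/(\lambda R\sqrt{n+\lambda})$. By (5.5), at most $\ell=8MT$ leaves have $y_v>a/2$.

A given learner holds all $\lambda$ examples of tree $i$ with probability at most $(n/(M\lambda))^\lambda\le2^{-\lambda}$. Thus, with probability at least $3/4$, every learner misses some residue $j$. Condition on such indices, on the other trees and on the shared randomness. Assign each learner one residue that it misses.

Split each round into $\lambda$ subrounds, indexed $0,\dots,\lambda-1$. Let each learner speak in the subround of its residue. This is a game with $R\lambda$ rounds and one speaker, who sends $PB$ bits and whose subgroup is all of $\mathbb Z_q$. Lemma 5.1 applies with some $q$ satisfying $\log q\le C(T\log(3PB)+\log\ell)$.

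Hence $y_{v_T}\le a/2$ with probability at least $3/8$. Averaging $h(\bar\delta_i)$ over $i$ gives the bound. The dimension used is at most $CMT\mu^{-3}T\log q\le C(nR\lambda)^7\log(2B)$. ∎

### 5.7 Proof of Theorem 3.3

**Construction for part (a).** Use Section 5.2 with $m=Jn$ and $\mu=1/J$. Here $\theta=\delta/100$, $J=\lceil128/\theta^3\rceil$, and $\delta\le1/8$ is an absolute constant fixed below.

Say that a node *passes* $j$ if every step $(u,p)$ on the way to it has $p(j)=p_u(j)$. This is determined by $\xi_j$. Nodes on the path pass every $j$, while any other node passes at most a fraction $1/J$ of them. Let $V_t^j$ be the set of nodes of depth $t$ that pass $j$.

Let $\varrho$ be a smooth radial map that is the identity on the ball of radius $3$ and takes values in the ball of radius $4$. Choose it with $\|D\varrho\|\le1$ and $\|D^2\varrho\|\le C$. The variable is $w=(x_1,\dots,x_T,z)$, with all blocks in $\mathbb R^{md_0}$. Write $\hat x_t=\varrho(x_t)$ and $\hat z=\varrho(z)$. For $v$ of depth $t\ge1$ put $y_v=\langle c_v,\hat x_t\rangle$, and put $y_\emptyset=1$.

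Let $\chi$ be a $C^\infty$ step that is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ afterwards. Let $\Phi(y)=\int_0^y\chi(r/\theta-1)\,dr$. For $u\in V_{t-1}^j$, define

$$W_u^j=\chi(4y_u-2)\Big[1-\chi\Big(\sum_{s\ge t}\sum_{v\in V_s^j}\chi(4y_v-1)^2\Big)\Big].$$

Then set

$$U_j=\sum_{t=1}^T\sum_{u\in V_{t-1}^j}W_u^j\Big[\sqrt m\,\langle e_{u,p_u(j)},\hat z_j\rangle+\tfrac1{16}\langle\hat z,\hat x_t\rangle\Big],$$

$$f(w;\xi_j)=\sum_{t=1}^T\Big[\tfrac12\|x_t\|^2-\sum_{v\in V_t^j}\Phi(y_v)\Big]+\tfrac\delta2\|z\|^2-\delta U_j.$$

**Regularity.** By (5.4) and (5.5), each depth has at most $512$ nodes with $y_v\ge1/4$, and at most $32/\theta^2$ nodes with $y_v\ge\theta$.

If $W_u^j\ne0$, then $y_u>1/2$, which makes the bracket vanish for every shallower node. So for each $j$, at most $512$ of the $W_u^j$ are nonzero at any point. The others vanish together with their derivatives.

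The double sum inside $W_u^j$ has a bounded block-diagonal Hessian. Its squared gradient norm is at most $C$ times its value, and the outer $\chi$ is constant once that value exceeds one. Thus the first two derivatives of $W_u^j$ are bounded by constants independent of $\delta$.

Write the mean of the $U_j$ as $\bar U=\langle\Xi(x),\hat z\rangle$, where

$$\Xi=m^{-1/2}\Big(\sum_uW_u^je_{u,p_u(j)}\Big)_{j\in[m]}+\frac1{16m}\sum_{j,t}\sum_{u\in V_{t-1}^j}W_u^j\hat x_t.$$

The map $\Xi$ and its first two derivatives are bounded. So $\bar U$ and its first two derivatives are bounded by a constant $C_0\ge1$ independent of $\delta$. For a single $U_j$ the bound is $C\sqrt m$. Fix $\delta=1/(8C_0)$.

It follows that $F$ is $C$-smooth, each loss is $C\sqrt n$-smooth, and $F(0)-\inf F\le CT$. The quadratic terms do not depend on $j$, so the gradient variance is at most $C(T+n)$.

**Stationary points reveal the leaf.** Suppose $\|\nabla F(w)\|\le\theta/4$. In block $x_t$, the $\Phi$-terms of nodes off the path contribute at most $32/(\theta^2J)\le\theta/4$ to the gradient. The term $\delta\bar U$ contributes at most $1/8$. Hence $\|x_t\|\le2$, so $\hat x_t=x_t$, and

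$$\|x_t-\Phi'(y_{v_t})c_{v_t}\|\le1/6.$$

Every node off the path therefore has $y_v\le2/J+1/6<1/4$. On the path, either $y_{v_t}<2\theta$, or $\Phi'(y_{v_t})=1$ and $y_{v_t}\ge5/6$. So all the $W_u^j$ are constant near $w$.

Suppose $y_{v_T}<5/6$. Let $t-1$ be the last depth with $y_{v_{t-1}}\ge5/6$, which exists because $y_\emptyset=1$. For every $j$, the weight $W_{v_{t-1}}^j$ is one and all other weights vanish. Near $w$, therefore,

$$\bar U=\langle c_{v_t}+x_t/16,\ \hat z\rangle.$$

The bound on $\nabla_zF$ gives first $\|z\|<3$, and then $\|z-c_{v_t}\|\le1/8+1/400$. Using the nonnegativity in (5.4),

$$\langle\nabla_{x_t}F,c_{v_t}\rangle\le y_{v_t}-\frac\delta{16}\langle z,c_{v_t}\rangle\le2\theta-\frac{3\delta}{64}<-\theta.$$

This is a contradiction. So $v_T$ belongs to the list of at most $512$ leaves with $y_v\ge5/6$. By (5.3), $\mathbb E\|\nabla F(\hat w)\|^2\ge\theta^2/32$.

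**Scaling.** Replace $f(w;\xi)$ by $(g^2/L')f(L'w/g;\xi)$, with $L'=cL_n$. The smoothness conditions then hold. The gap is at most $CTg^2/L_n$, the variance is at most $Cg^2(T+n)$, and gradients are multiplied by $g$. Taking $g^2=c\min\{L_n\Delta/R,\ \sigma^2/(n+R)\}$ proves (a).

**Part (b).** Use $S=\lfloor R/2\rfloor$ epochs. Start each with a mean gradient $\bar g$ over $b\ge cPn/R$ unused examples of the last $\lfloor P/2\rfloor$ learners. One step of size $1/L$ per epoch gives a mean squared gradient norm of at most $2L\Delta/S+\sigma^2/b$.

Alternatively, if $H<\infty$, let a new learner in each epoch take $n$ steps

$$w_{k+1}=w_k-\gamma g_k,\qquad g_{k+1}=g_k+\nabla f(w_{k+1};\xi_k)-\nabla f(w_k;\xi_k),$$

with $g_0=\bar g$ and $\gamma=1/(2H\sqrt n)$. The error $g_k-\nabla F(w_k)$ is a martingale, so

$$\mathbb E\|g_k-\nabla F(w_k)\|^2\le\frac{\sigma^2}{b}+\frac1{4n}\sum_{i<k}\mathbb E\|g_i\|^2.$$

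Smoothness gives

$$F(w_{k+1})\le F(w_k)-\tfrac\gamma2\|\nabla F(w_k)\|^2+\tfrac\gamma2\|g_k-\nabla F(w_k)\|^2-\tfrac\gamma4\|g_k\|^2.$$

Summing over steps and epochs, the mean squared gradient norm is at most $4H\Delta/(S\sqrt n)+\sigma^2/b$. Output a uniformly chosen iterate of the better method. ∎
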